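# Entry Complexity of the Canonical Polyadic Decomposition: A Quadratic Barrier for Flattenings and a Way Around It at High Order

Claude

*Autonomous unpublished manuscript*

*Abstract*— A $K$-order, rank-$R$ tensor of dimensions $D_1,\dots,D_K$ is described by $P=R(1+\sum_k(D_k-1))$ parameters. Yet the usual linear-algebraic methods for its canonical polyadic decomposition (CPD) read at least $R^2$ entries, which can be far more than $P$. We prove that this cost is inherent to linear flattenings: one that depends on a set $\Omega$ of entries, however chosen, cannot certify a rank above $\sqrt{|\Omega|}$. Our main result is that the cost can be avoided at high order. Suppose that the magnitude ratios of the first two coordinates of the factors are bounded, and are separated on average between any two terms. Suppose also that $K$ exceeds a polynomial in $\log R$ and in the parameters of these two conditions. Then a randomized polynomial-time algorithm computes the CPD to any prescribed accuracy from $P+\tilde O(R\log\kappa)$ entries, where $\kappa$ bounds the ratios between the weights of the terms. For independent factor entries with bounded densities and bounded first moments, and order at least polylogarithmic in $R$, the total is $P$ up to polylogarithmic factors. This includes smoothed tensors.

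## I. Introduction

How many entries of a tensor must one look at to compute its canonical polyadic decomposition (CPD)? Pimentel-Alarcón [1] observed that, when the rank $R$ is at most the two largest dimensions, a few faces of a generic tensor suffice. In the same range of ranks, the methods of [2] read about as many entries as the tensor has parameters, up to logarithmic factors. Cross formulas do this for the tensor-train and Tucker formats [3], [4].

The situation changes when $R$ exceeds the dimensions. Algorithms for this regime group modes and diagonalize [5]–[7], or use Koszul–Young flattenings [8]. They rely on a matrix of rank at least $R$ built linearly from the entries. With grouped modes, about $2R^2+P$ entries are enough for a generic tensor, where $P$ is the number of parameters. But $P$ is only linear in $R$. Results on unique recovery from few entries, such as [9], do not come with efficient algorithms.

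In this paper we explain the $R^2$ term and then remove it for tensors of high order.

- **An algorithm (Theorems 1 and 2).** Under deterministic boundedness and separation conditions, and for order at least polylogarithmic in $R$, we compute the CPD from $P+\tilde O(R\log\kappa)$ entries, where $\kappa$ bounds the ratios between the weights of the terms. For smoothed tensors of such order this is $\tilde O(P)$ (Corollary 1).
- **A barrier (Theorem 3).** Every linear flattening that certifies rank $R$ depends on at least $R^2$ entries. This holds for every order, every format and every sampling pattern.

To our knowledge, no earlier polynomial-time algorithm decomposes smoothed tensors from $o(R^2)$ entries. Earlier barriers for flattenings [10]–[13] are expressed in terms of the dimensions. For instance, the barrier is $2D-1$ for $D\times D\times D$ tensors [13]. Ours is expressed in terms of the entries read.

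The idea of the algorithm is that at a random entry of a high-order tensor, one rank-1 term is much larger than all the others. That term can be read off from the neighboring entries and subtracted. The subtraction leaves an error, which we treat as one more term competing to be the largest.

Several ingredients have precedents. Regions where one term dominates underlie Draisma's tropical bounds on secant dimensions [14]. Isolating and subtracting terms is the basis of sparse Hadamard transforms [15], where the possible factors are known in advance. Our error levels behave like the prices in Bertsekas's auction algorithm [16]. Lemma 1 is a discrete form of the integration-by-parts bound on overlaps in spin glasses [17], and Lemma 3 adapts Langton's semistable reduction [18].

### Organization of the paper

Section II gives the model, the algorithm and its correctness proof. Section III counts entries and operations and treats random factors. Section IV covers noisy entries. Section V proves the barrier.

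### Notation

We write $[K]=\{1,\dots,K\}$. The index $k$ refers to modes, and $r,i\in[R]$ refer to terms. For a sign vector $x$, the vector $x^k$ is $x$ with coordinate $k$ flipped. Logarithms are natural unless a base is shown. We count exact arithmetic operations, comparisons and entry accesses at unit cost.

## II. Model and Main Results

Let $R\ge2$, let every $D_k\ge2$, and let

$$\mathcal X=\sum_{r=1}^R\bigotimes_{k=1}^K\mathbf u^{kr},\qquad \mathbf u^{kr}\in\mathbb R^{D_k}.$$

Define the weights, normalized factors and log-ratios

$$w_r=\prod_k u^{kr}_1,\qquad \bar{\mathbf u}^{kr}=\mathbf u^{kr}/u^{kr}_1,\qquad \ell_{kr}=\tfrac12\log\big|u^{kr}_1/u^{kr}_2\big| .$$

We want to recover the weights and normalized factors, which amount to $P=R(1+\sum_k(D_k-1))$ numbers. Fix $L\ge1$, $\sigma\in(0,1]$, a failure probability $\delta\in(0,\frac12]$ and an accuracy $\varepsilon\in(0,1]$. Put

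$$d=\lceil5000L^2\sigma^{-4}\log(R/\delta)\rceil,\quad G=22L(d+1),\quad m=\lceil G^2d\rceil,\quad M=d+m.$$

Our assumptions are the following.

**A1** The entries $u^{kr}_1,u^{kr}_2$ are nonzero and $|\ell_{kr}|\le L$, for all $k$ and $r$.

**A2** $\frac1K\sum_k|\ell_{kr}-\ell_{ki}|\ge2\sigma$ whenever $r\ne i$.

**A3** $K\ge M$. Note that $M=O(L^8\sigma^{-12}\log^3(R/\delta))$.

Nothing is assumed about the other coordinates of the factors, and the dimensions may all equal 2. The algorithm is given $R,L,\sigma,\delta,\varepsilon$ and a number $\kappa\ge3$ such that $|w_r|\le\kappa|w_i|$ for all $r,i$.

Set $\Lambda=e^{2L(d+1)}$ and $\bar\kappa=\kappa e^{4LM}$. We have $d\ge6900$, $L\le d$, $1/\sigma\le d$, $R\le e^{d/5000}$ and $M\le2001d^5$. These give

$$\Lambda\ge128MRe^{4L}/\sigma,\qquad \bar\kappa\ge\Lambda^{11}=e^G. \tag{1}$$

We use (1) freely to absorb constants.

### The core

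Choose disjoint sets of modes $A$ and $B$, of sizes $d$ and $m$, uniformly at random. Apply Hoeffding's inequality for sampling without replacement [19] to each pair of terms. By **A1**–**A2**, with probability at least $1-R^2e^{-d\sigma^2/(2L^2)}\ge1-\delta/3$,

$$\sum_{k\in A}|\ell_{kr}-\ell_{ki}|\ge\sigma d,\qquad\sum_{k\in B}|\ell_{kr}-\ell_{ki}|\ge\sigma m\qquad(r\neq i). \tag{2}$$

We assume (2) from now on.

The *core* is the cube $\{\pm1\}^{A\cup B}$. A point $x$ of the core denotes the entry with index 2 in the modes where $x_k=-1$, and index 1 in all other modes. Let $t_r(x)$ be the value of the $r$-th rank-1 term at that entry. Then $|t_r(x)|$ is proportional to $\exp(\sum_{k\in A\cup B}\ell_{kr}x_k)$. In particular, flipping at most $d+1$ coordinates changes $|t_r|$ by a factor of at most $\Lambda$. With $\tau=\min_{r,x}|t_r(x)|$, we also have

$$\tau\le|t_r(x)|\le\bar\kappa\tau\quad\text{for all }r,x. \tag{3}$$

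Let $f(x)$ be the observed entry. To prepare for Section IV, we allow every entry of the tensor to carry a fixed error of size at most $\nu$, where $\nu$ is known and $\nu\le\Lambda^{-11}\tau$. For exact entries $\nu=0$ and $f=\sum_rt_r$.

### One term dominates

**Lemma 1.** *Let $g\ge1$ and $q\ge5000L^2\sigma^{-4}g^2\log R$. Let $\boldsymbol\ell_1,\dots,\boldsymbol\ell_R\in[-L,L]^q$ have pairwise $\ell^1$ distances at least $\sigma q$. Let $v_r(x)=c_re^{\langle\boldsymbol\ell_r,x\rangle}$, with arbitrary $c_r\ge0$ not all zero. For uniform $x\in\{\pm1\}^q$, with probability at least $\frac12$, the largest $v_r(x)$ is at least $3^g$ times the sum of the others.*

*Proof.* Let $\alpha=1/g$, $Z=\sum_rv_r^\alpha$ and $\pi_r=v_r^\alpha/Z$. Fix $k$ and put $y_r=-2\alpha\ell_{kr}x_k$. Then

$$\frac{Z(x^k)}{Z(x)}=\sum_r\pi_re^{y_r}=\sum_{r,i}\pi_r\pi_i\,e^{(y_r+y_i)/2}\cosh\big(\alpha(\ell_{kr}-\ell_{ki})\big).$$

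Take logarithms, apply Jensen's inequality, and sum over $k$. The function $\log\cosh$ is even and convex, and $\log\cosh z\ge z^2/3$ on $[0,1]$. Therefore

$$\sum_k\log\frac{Z(x^k)}{Z(x)}\ \ge\ -2\alpha\max_r\langle\boldsymbol\ell_r,x\rangle+\frac{q\alpha^2\sigma^2}{3}\Big(1-\sum_r\pi_r^2\Big).$$

The left side has mean zero, because each $x^k$ is uniform. The sub-Gaussian maximal inequality gives $\mathbb E\max_r\langle\boldsymbol\ell_r,x\rangle\le L\sqrt{2q\log R}$. Since $\sum_r\pi_r^2\le\max_r\pi_r$, we get

$$\mathbb E\big(1-\max_r\pi_r\big)\le6gL\sigma^{-2}\sqrt{2\log R/q}\le\tfrac18 .$$

So with probability at least $\frac12$, some $r$ has $\pi_r\ge\frac34$. For this $r$, we have $\sum_{i\ne r}v_i\le(\sum_{i\ne r}v_i^\alpha)^g\le3^{-g}v_r$. ∎

### A dominant term can be read from a star

The *star* of a point $s$ of the core consists of $s$ and its $M$ neighbors $s^k$. For a function $h$ with $h(s)\ne0$, define the rank-1 function

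$$I_s[h](x)=h(s)\prod_{k:\,x_k\ne s_k}\frac{h(s^k)}{h(s)} .$$

It uses only the values of $h$ on the star, and $I_s[t_r]=t_r$.

**Lemma 2.** *If $|h-t_r|\le\xi|t_r|$ on the star of $s$, with $\xi\le1/(8M)$, then $|I_s[h]-t_r|\le4M\xi|t_r|$ on the whole core.*

*Proof.* The ratio $I_s[h](x)/t_r(x)$ is a product of at most $2M$ factors $(1+\zeta)^{\pm1}$ with $|\zeta|\le\xi$. Its logarithm is thus at most $\frac{16}7M\xi\le\frac27$ in absolute value, and the claim follows. ∎

### The algorithm

The algorithm keeps a list of terms. Each listed term has an estimate $\hat t_r$, an error *level* $\eta_r$ and a *center* $s_r$. A term not yet listed has $\hat t_r=0$ and $\eta_r=1$. Set

$$n=\Big\lceil4R\frac{\log\bar\kappa}{\log\Lambda}+8\log\frac3\delta\Big\rceil,\quad J=\Big\lceil\log_2\frac{6mn}\delta\Big\rceil,\quad T=\Big\lceil\log_2\frac{8R\bar\kappa^2}\varepsilon\Big\rceil .$$

**Algorithm 1: CPD from stars**

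**Part 1: Find the terms.** Repeat the following step until the list has $R$ members. Report failure if $n$ steps do not suffice.

1. Draw $x$ equal to $+1$ on $A$ and uniform on $B$. Draw *probes* $y_1,\dots,y_J$, equal to $x$ on $B$ and independently uniform on $A$. Read the star of $x$, and read all $y_j$ and $y_j^k$ for $k\in B$.
2. Try two candidates $r$ in turn: the listed term with the largest $\eta_r|\hat t_r(x)|$, if there is one, and then a new term. For a candidate $r$, with sums running over listed $i\ne r$, let
$$h=f-\sum_i\hat t_i,\qquad N=\nu+\sum_i\eta_i|\hat t_i(x)| .$$
Skip the candidate if $h(x)=0$. Otherwise let
$$a_k=\frac{h(x^k)}{h(x)},\qquad S=\max_{j\in[J],\,k\in B}\frac{|h(y_j^k)-a_kh(y_j)|}{1+|a_k|}.$$
Let $V=\eta_r|\hat t_r(x)|$ for the listed candidate, and $V=|h(x)|$ for the new one.
3. If $S+N\le\Lambda^{-8}V$, *accept* the candidate. Add it to the list if it is new, set $\hat t_r\leftarrow I_x[h]$, $\eta_r\leftarrow\eta_r/\Lambda$ and $s_r\leftarrow x$, and end the step.

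**Part 2: Refine.** Repeat $T$ times, simultaneously for all $r$: $\ \hat t_r\leftarrow I_{s_r}[f-\sum_{i\ne r}\hat t_i]$.

**Part 3: Extend.** With $\mathbf 1$ the all-ones point, set $\hat w_r=\hat t_r(\mathbf 1)$ and $\hat u^{kr}_1=1$. For $k\in A\cup B$ set $\hat u^{kr}_2=\hat t_r(\mathbf 1^k)/\hat t_r(\mathbf 1)$. Obtain every remaining coordinate from the linear system (8) below.

We will show that the listed terms can be matched with distinct true terms so that two invariants hold. The first is

$$|\hat t_r-t_r|\le\eta_r|t_r|\quad\text{on the core, for all }r. \tag{4}$$

The second is

$$\nu+\sum_{i\ne r}\eta_i|t_i(z)|\le\frac{\eta_r|t_r(z)|}{8M}\quad\text{for listed }r\text{ and }z\text{ in the star of }s_r. \tag{5}$$

Both hold at the start. Listed terms have $\eta_r\le1/\Lambda$, so (4) implies that $|\hat t_r|$ and $|t_r|$ are within a factor of 2 of each other.

### Accepted steps preserve the invariants

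Assume (4)–(5) before a step, and fix $x$ and a candidate. Let $\mathcal A$ consist of the unlisted terms, together with the candidate if it is listed. Then $h=\sum_{i\in\mathcal A}t_i+e$, where $|e|\le2\Lambda N$ at every point read in this step.

For $k\in B$, put $a_{ki}=t_i(x^k)/t_i(x)$. Since $t_i$ has rank 1, this also equals $t_i(y^k)/t_i(y)$ for every probe $y$. Hence

$$h(y^k)-a_kh(y)=\sum_{i\in\mathcal A}(a_{ki}-a_k)t_i(y)+e(y^k)-a_ke(y).$$

The coefficients $a_{ki}-a_k$ do not depend on the probes. Apply Lemma 1 on $A$ with $g=1$. With probability at least $\frac12$ over $y$, the sum on the right is at least $\frac23$ of its largest summand in absolute value. So, except with probability $m2^{-J}$,

$$\frac{|a_{ki}-a_k|}{1+|a_k|}\,|t_i(x)|\le\tfrac32\Lambda(S+2\Lambda N)\le3\Lambda^2(S+N)\qquad(k\in B,\ i\in\mathcal A). \tag{6}$$

Over two candidates and $n$ steps, the exceptional probabilities add up to at most $\delta/3$. We now assume (6).

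Take distinct $i,i'\in\mathcal A$. By (2), some $k\in B$ has $|\ell_{ki}-\ell_{ki'}|\ge\sigma$. The numbers $|a_{ki}|$ and $|a_{ki'}|$ lie in $[e^{-2L},e^{2L}]$ and differ by a factor of at least $e^{2\sigma}$. Thus $|a_{ki}-a_{ki'}|\ge2\sigma e^{-2L}$.

It follows that the fraction in (6) is at least $\sigma e^{-4L}/4$ for one of $i,i'$. Indeed, if $|a_k|\le2e^{2L}$, this follows from the triangle inequality. Otherwise both fractions are at least $\frac14$. Consequently there is an $i_0\in\mathcal A$ such that

$$|t_i(x)|\le\Lambda^3(S+N)\qquad\text{for all }i\in\mathcal A\setminus\{i_0\}.$$

Suppose that the candidate is accepted. If it is a listed term $r$, then $|t_r(x)|\ge V/2>\Lambda^3(S+N)$, so $i_0=r$. If it is new, then $i_0$ is unlisted, and we match the candidate with $i_0$. In both cases, for $z$ in the star of $x$,

$$|h(z)-t_{i_0}(z)|\le\nu+\sum_{i\ne i_0}\eta_i|t_i(z)|\le2\Lambda N+R\Lambda^4(S+N)\le\Lambda^{-3}V. \tag{7}$$

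Moreover $V\le2\eta_{i_0}|t_{i_0}(x)|$. This follows from (4) for a listed candidate, and from (7) at $z=x$ for a new one. The right side of (7) is therefore at most

$$2\Lambda^{-2}\eta_{i_0}|t_{i_0}(z)|\le\frac{(\eta_{i_0}/\Lambda)\,|t_{i_0}(z)|}{8M}.$$

This is (5) for $i_0$, with its new level and center. Lemma 2 then gives (4) for $i_0$. For the other terms, (4) is unchanged, and (5) persists because levels only decrease.

### Steps are often accepted

Assume (4)–(5), and suppose that some term is still unlisted. Apply Lemma 1 on $B$, with $g=G$, to the functions $v_i=\eta_i|t_i|$. With probability at least $\frac12$, the largest value $v=v_r(x)$ is at least $\Lambda^{11}$ times the sum of the others. Since some term is unlisted, $v\ge\tau\ge\Lambda^{11}\nu$.

If $r$ is listed, it is the first candidate. Otherwise consider the new candidate. In either case, $h=t_r+e'$ with $|e'|\le2\Lambda^{-10}v$ at every point read. Also $h(x)\ne0$, $V\ge v/2$ and $N\le3\Lambda^{-11}v$.

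For $y=x$ and for every probe $y$, we have

$$h(y^k)-a_kh(y)=(a_{kr}-a_k)t_r(y)+e'(y^k)-a_ke'(y).$$

At $y=x$ the left side vanishes, so $|a_{kr}-a_k|\,|t_r(x)|\le2\Lambda^{-10}v(1+|a_k|)$. Using this at the probes gives $S\le2(\Lambda+1)\Lambda^{-10}v$. Thus $S+N\le7\Lambda^{-9}v\le\Lambda^{-8}V$, and this candidate passes the test. So each step accepts some candidate with conditional probability at least $\frac12$.

Next we bound the number of accepted steps. While a term remains unlisted, (3) and (5) force every level to be at least $1/\bar\kappa$. The last term to be listed receives level $1/\Lambda\ge1/\bar\kappa$. Hence

$$1/\bar\kappa\le\eta_r\le1\quad\text{throughout},$$

and at most $R\log\bar\kappa/\log\Lambda\le n/4$ steps are accepted. By comparison with a binomial variable, the probability of completing $n$ steps with (6) always valid and the list incomplete is at most $e^{-n/8}\le\delta/3$.

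Altogether, with probability at least $1-\delta$, Part 1 lists all $R$ terms and (4)–(5) hold.

### Refinement and extension

Suppose that $|\hat t_r-t_r|\le\theta\eta_r|t_r|$ for all $r$, with $\theta\le1$. By (5), on the star of $s_r$,

$$\Big|f-\sum_{i\ne r}\hat t_i-t_r\Big|\le\eta_r|t_r|\min\Big\{\frac1{8M},\ \frac\theta{8M}+\frac{\bar\kappa\nu}\tau\Big\}.$$

By Lemma 2, one round of Part 2 replaces $\theta$ with at most $\min\{\frac12,\ \theta/2+4M\bar\kappa\nu/\tau\}$. After $T$ rounds, every $\hat t_r$ has relative error at most

$$\theta_*=2^{-T}+8M\bar\kappa\nu/\tau .$$

Assume $\theta_*\le\frac18$, as is the case when $\nu=0$. Put $U_k=\max_r\|\bar{\mathbf u}^{kr}\|_\infty\ge1$. The weights have relative error at most $\theta_*$, and the coordinates $\hat u^{kr}_2$ with $k\in A\cup B$ have error at most $4\theta_*U_k$.

Now fix a mode $k$ and an index $j$ not yet covered. If $k\in A\cup B$, let $z_r$ be $s_r$ with coordinate $k$ set to $+1$. Otherwise let $z_r=s_r$. Read the entry $b_r$ obtained from $z_r$ by changing its $k$-th index to $j$. Up to an error of $\nu$, it equals $\sum_it_i(z_r)\bar u^{ki}_j$. The algorithm solves

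$$\sum_{i=1}^R\hat t_i(z_r)\,\hat u^{ki}_j=b_r,\qquad r\in[R]. \tag{8}$$

Let $\mathbf H$ be the matrix of this system. Given a vector $\mathbf c$, choose $r$ to maximize $|c_r|/\eta_r$. Since $z_r$ is in the star of $s_r$, (5) gives

$$|(\mathbf{Hc})_r|\ge\Big(1-\theta_*-\frac{1+\theta_*}8\Big)\,\eta_r|t_r(z_r)|\,\frac{|c_r|}{\eta_r}\ \ge\ \frac\tau{2\bar\kappa}\|\mathbf c\|_\infty .$$

So $\mathbf H$ is invertible and $\|\mathbf H^{-1}\|_\infty\le2\bar\kappa/\tau$. By (3), the true coordinates satisfy (8) up to $R\bar\kappa\tau\theta_*U_k+\nu$ in each equation. Thus, for every $k$ and $r$,

$$\|\hat{\mathbf u}^{kr}-\bar{\mathbf u}^{kr}\|_\infty\le2R\bar\kappa^2\theta_*U_k+2\bar\kappa\nu/\tau. \tag{9}$$

For $\nu=0$ we have $\theta_*\le\varepsilon/(8R\bar\kappa^2)$. This proves our main result.

**Theorem 1.** *Let* **A1**–**A3** *hold, and let the entries be exact. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, after a permutation of the terms,*

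$$|\hat w_r-w_r|\le\varepsilon|w_r|,\qquad\|\hat{\mathbf u}^{kr}-\bar{\mathbf u}^{kr}\|_\infty\le\varepsilon U_k\qquad\text{for all }k,r.$$

## III. Computational Complexity

In this section $Q$ stands for a quantity bounded by a fixed polynomial in $L$, $1/\sigma$, $\log(R/\delta)$ and $1+\log\log\kappa$. These are the factors hidden by $\tilde O$ in $\tilde O(R\log\kappa)$.

Part 1 reads at most $n(J+1)(M+1)\le QR\log\kappa$ entries, whose locations do not depend on the data. Part 2 reads nothing new. Every entry read in Part 3 differs from one of the $R$ centers in a single index, so there are at most $P$ of them.

Evaluating all the estimates at one point takes $O(RM)$ operations. Part 3 involves at most $M+1$ different matrices. The costs are as follows.

| Part | New entries | Operations |
|---|---|---|
| 1 | $QR\log\kappa$ | $QR^2\log\kappa$ |
| 2 | none | $QR^2\log(\kappa/\varepsilon)$ |
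| 3 | at most $P$ | $O(MR^3+R^2\sum_kD_k)$ |

**Theorem 2.** *Algorithm 1 reads at most $P+QR\log\kappa$ entries, in two rounds, whatever the accuracy $\varepsilon$. It uses $O(R^2\sum_kD_k)+QR^2\big(R+\log(\kappa/\varepsilon)\big)$ operations.*

We now check the assumptions for random factors. Suppose that the $2KR$ numbers $u^{kr}_1,u^{kr}_2$ are independent, and that each has density at most $\beta$ and satisfies $\mathbb E|u|\le1$, where $\beta\ge1$. Their laws may all be different. Put $\lambda=\log(18\beta KR/\delta)$.

*Boundedness.* Each of these numbers satisfies $|\log|u||\le\lambda$, except with probability $3\beta e^{-\lambda}$. So, except with probability $\delta/3$, **A1** holds with $L=\lambda$, and we may take $\log\kappa=2K\lambda$.

*Separation.* Fix $r\ne i$ and $k$, and let $s=1/(512\beta)$. Condition on the three relevant numbers other than $u^{kr}_1$. The event $|\ell_{kr}-\ell_{ki}|\le s$ confines $|u^{kr}_1|$ to an interval of the form $[a,ae^{4s}]$. The part of this interval below 8 has length at most $32s$. The event therefore has probability at most $\frac18+64\beta s=\frac14$.

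By Hoeffding's inequality, except with probability $R^2e^{-K/8}$, every pair of terms differs by more than $s$ in at least half of the modes. This gives **A2** with $\sigma=s/4$.

*Identically distributed terms.* Suppose also that the law of $u^{kr}_1$ does not depend on $r$. Truncate $\log|u^{kr}_1|$ to $[-\lambda,\lambda]$. The sums over $k$ then have the same mean for all $r$. By Hoeffding's inequality, except with a further probability $\delta/3$, we may take $\log\kappa=3\lambda^{3/2}\sqrt K$.

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let the numbers $u^{kr}_1,u^{kr}_2$ be independent, with densities at most $\beta$ and $\mathbb E|u|\le1$, where $\beta\geq 1$. Let all other coordinates be arbitrary. Put $\Delta=\beta\log(KR/\delta)$ and suppose that $K\ge\Delta^C$. With probability at least $1-2\delta$, Algorithm 1 achieves the accuracy of Theorem 1 and reads at most*

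$$P+RK\Delta^C\le(1+\Delta^C)P$$

*entries. If the law of $u^{kr}_1$ does not depend on $r$, at most $(1+\Delta^C/\sqrt K)P$ entries suffice.*

After rescaling, this covers the smoothed model in which arbitrary factors with entries in $[-1,1]$ are perturbed by independent Gaussians of standard deviation $\gamma\le1$. There $\beta=O(1/\gamma)$. For the standard Gaussian factors used in the experiments of [1], the count is $(1+o(1))P$ once $K$ exceeds a large enough power of $\log(R/\delta)$.

## IV. Handling Noise

Suppose that we observe $\mathcal X+\mathcal W$, where $\mathcal W$ is any fixed tensor with entries at most $\nu$ in absolute value. Assume that

$$\nu\le\varepsilon\,\bar\kappa^{-5}\min_r|w_r| . \tag{10}$$

Since $\tau\ge\min_r|w_r|/\bar\kappa$, this gives $\nu\le\varepsilon\tau\bar\kappa^{-4}$. By (1), the condition $\nu\le\Lambda^{-11}\tau$ of Section II holds, and $\theta_*\le\varepsilon/(4R\bar\kappa^2)$. The right side of (9) is then at most $\varepsilon U_k$.

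**Corollary 2.** *Let* **A1**–**A3** *hold, and let Algorithm 1 be given a noise bound $\nu$ satisfying (10). Then the conclusions of Theorems 1 and 2 hold for $\mathcal X+\mathcal W$.*

Thus the entries need only be known to $O(\log(\kappa/\varepsilon)+LM)$ binary digits relative to the smallest weight. This is a stability guarantee. It does not cover noise comparable in size to the terms.

## V. The Cost of Flattenings

A *linear flattening* is a linear map $\Phi$ from tensors to real matrices. Let $\rho(\Phi)$ be the largest rank of $\Phi(\mathcal Y)$ over rank-1 tensors $\mathcal Y$. A rank-$R$ tensor satisfies $\operatorname{rank}\Phi(\mathcal X)\le\rho(\Phi)R$. We say that $\Phi$ *certifies* rank $R$ when equality holds and $\rho(\Phi)>0$. The invertible slice in [1] and [6], and the Koszul–Young matrix in [8], are used in this way.

We will show that certifying rank $R$ takes $R^2$ entries. This section uses none of **A1**–**A3**.

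The main step concerns polynomial matrices. For a real vector space $\mathcal U$ of polynomial row vectors in a variable $z$, let $\operatorname{rk}\mathcal U$ be the dimension of its span over $\mathbb R(z)$.

**Lemma 3.** *Let the rows of $\mathbf F(z)=\sum_hz^h\mathbf F_h$ be a basis of a nonzero real space $\mathcal U$. Put $\mu=\dim\mathcal U/\operatorname{rk}\mathcal U$, and suppose that $\dim\mathcal U'\le\mu\operatorname{rk}\mathcal U'$ for every subspace $\mathcal U'$. Let $c$ be the codimension of the space of real vectors $\mathbf v$ with $\mathbf F(z)\mathbf v=0$. Then $\sum_h\operatorname{rank}\mathbf F_h\ge\mu c$.*

*Proof.* Write $p=\dim\mathcal U$ and $\rho=\operatorname{rk}\mathcal U$. The *order* of a nonzero vector over $\mathbb R(z)$ is the least order of its coordinates at $z=0$. Its *leading coefficient* is the real vector multiplying that power of $z$.

*Choice of coordinates.* Fix $\rho$ columns on which $\mathbf F$ has rank $\rho$. Let $\mathbf Y$ be any matrix whose rows form an $\mathbb R(z)$-basis of the span of $\mathcal U$, and let $\mathbf Y_0$ be its submatrix on those columns. Let $\mathbf f_1,\dots,\mathbf f_p$ be any real basis of $\mathcal U$. Write $\mathbf f_i=\mathbf p_i\mathbf Y$, let $a_i$ be the order of $\mathbf p_i$, and put

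$$\psi=\sum_ia_i+\mu\operatorname{ord}\det\mathbf Y_0 .$$

We claim that $\psi$ is bounded above. Scan the $\mathbf f_i$ in decreasing order of $a_i$, and greedily select an $\mathbb R(z)$-basis, indexed by $I$. By hypothesis, for every threshold $a$,

$$\#\{i:a_i\ge a\}\le\mu\,\#\{i\in I:a_i\ge a\},$$

with equality when $a\le\min_ia_i$. Summing over thresholds gives $\sum_ia_i\le\mu\sum_{i\in I}a_i$.

Next, $\sum_{i\in I}a_i+\operatorname{ord}\det\mathbf Y_0$ is at most the order of the minor of $(\mathbf f_i)_{i\in I}$ on the fixed columns. That minor is a nonzero polynomial of degree at most $\rho\deg\mathbf F$. Hence $\psi\le p\deg\mathbf F$. Since $\rho\psi$ is an integer, we can choose $\mathbf Y$ and the basis to maximize $\psi$.

*The leading coefficients are spread out.* Let $E_a\subseteq\mathbb R^\rho$ be spanned by the leading coefficients of the $\mathbf p_i$ with $a_i=a$. These coefficients are independent, since otherwise a change of basis would raise one order and increase $\psi$. We claim that every subspace $Z\subseteq\mathbb R^\rho$ of codimension $s$ satisfies

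$$\sum_a\dim\big(E_a/(E_a\cap Z)\big)\ge\mu s. \tag{11}$$

Recombine basis vectors of equal order so that the left side of (11) counts the leading coefficients outside $Z$. After a constant change of coordinates, $Z$ is the subspace where the first $s$ coordinates vanish. Neither operation changes $\psi$.

Now multiply the first $s$ rows of $\mathbf Y$ by $z$. This raises $\operatorname{ord}\det\mathbf Y_0$ by $s$. It lowers each $a_i$ by at most one, and does not lower it if the leading coefficient lies in $Z$. Maximality of $\psi$ gives (11).

*Counting ranks.* The real space $\{\mathbf{Yv}:\mathbf v\text{ real}\}$ has dimension $c$. Choose a basis $\mathbf{Yv}_j$, with orders $b_j$, in which vectors of equal order have independent leading coefficients. Let $E'_b$ be the span of the leading coefficients of order $b$, so that $\sum_b\dim E'_b=c$.

The polynomial $\mathbf f_i\mathbf v_j=\mathbf p_i\mathbf{Yv}_j$ has order at least $a_i+b_j$. Its coefficient at that order is the product of the two leading coefficients. So the coefficient of $z^h$ in the matrix $(\mathbf f_i\mathbf v_j)$ is block triangular, and

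$$\operatorname{rank}\mathbf F_h\ge\sum_{a+b=h}\dim\big(E_a/(E_a\cap E_b'^{\perp})\big).$$

Sum over $h$, and apply (11) with $Z=E_b'^\perp$ for each $b$. The result is $\sum_h\operatorname{rank}\mathbf F_h\ge\mu\sum_b\dim E'_b=\mu c$. ∎

Now let $\Phi(\mathcal X)=\sum_{\omega\in\Omega}\mathcal X_\omega\mathbf F_\omega$ depend only on the entries in a set $\Omega$. Evaluate $\Phi$ on a symbolic rank-1 tensor. Replace its variables by $z,z^W,z^{W^2},\dots$, where the integer $W$ exceeds both dimensions of the matrix. This yields a polynomial matrix $\mathbf F(z)$ whose nonzero coefficients are among the $\mathbf F_\omega$, with a different power of $z$ for each $\omega$.

Every minor has degree less than $W$ in each original variable, so the substitution keeps nonzero minors nonzero. Thus $\mathbf F(z)$ has rank $\rho(\Phi)$ over $\mathbb R(z)$. The same holds after restricting to real subspaces of rows or columns. In any such restriction, the rank of each $\mathbf F_\omega$ is at most that of $\mathbf F(z)$, because a tensor with a single nonzero entry has rank 1.

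We prove that $\operatorname{rank}\Phi(\mathcal X)\le\rho\sqrt{|\Omega|}$ by induction on $\rho=\rho(\Phi)$. If $\rho=0$, then $\Phi=0$. Otherwise let $\mathcal U$ be the real span of the rows of $\mathbf F(z)$. Choose a nonzero subspace $\mathcal U_1$ that maximizes $\mu=\dim\mathcal U_1/\operatorname{rk}\mathcal U_1$, and put $\rho_1=\operatorname{rk}\mathcal U_1$.

If $\mu\le\sqrt{|\Omega|}$, then $\operatorname{rank}\Phi(\mathcal X)\le\dim\mathcal U\le\rho\sqrt{|\Omega|}$.

If $\mu>\sqrt{|\Omega|}$, let $\mathcal V$ be the space of real vectors annihilated by $\mathcal U_1$. Lemma 3 applies to $\mathcal U_1$ and gives $\mu\operatorname{codim}\mathcal V\le|\Omega|\rho_1$. Hence $\operatorname{codim}\mathcal V\le\rho_1\sqrt{|\Omega|}$. Restricting the columns to $\mathcal V$ annihilates a $\rho_1$-dimensional part of the row space over $\mathbb R(z)$. The restricted flattening therefore has rank at most $\rho-\rho_1$ on rank-1 tensors. By induction,

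$$\operatorname{rank}\Phi(\mathcal X)\le\operatorname{codim}\mathcal V+(\rho-\rho_1)\sqrt{|\Omega|}\le\rho\sqrt{|\Omega|}.$$

This establishes the barrier.

**Theorem 3.** *Let $\Phi$ be a linear flattening, on tensors of any order and dimensions, that depends only on the entries in $\Omega$. Then every tensor $\mathcal X$ satisfies*

$$\operatorname{rank}\Phi(\mathcal X)\le\rho(\Phi)\sqrt{|\Omega|}.$$

*In particular, a linear flattening that certifies rank $R$ depends on at least $R^2$ entries.*

An invertible $R\times R$ submatrix of an unfolding attains the bound. Because the theorem holds for every $\Phi$ and $\Omega$, choosing them adaptively does not help.

For a concrete comparison, take smoothed $2\times\cdots\times2$ tensors with a constant perturbation size, and let the order be a large enough power of $\log R$. With high probability, Algorithm 1 recovers all $R$ terms from $R\operatorname{polylog}R$ entries. No linear flattening of those entries certifies a rank above $\sqrt R\operatorname{polylog}R$.

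## VI. Conclusions

Linear flattenings need $R^2$ entries to certify rank $R$, wherever those entries lie. For tensors of at least polylogarithmic order whose factors have bounded and separated magnitude ratios, the CPD can nevertheless be computed from $P+\tilde O(R\log\kappa)$ entries. In the smoothed model this matches the number of parameters up to polylogarithmic factors.

The guarantee is asymptotic: our constants and exponents are large, and we have run no experiments. The algorithm also needs quantitative separation, so it does not cover every generic tensor, or terms that differ only in sign. It remains open whether $o(R^2)$ entries can suffice in polynomial time at constant order, or under genericity alone, when $P=o(R^2)$.
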